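# A TRICHOTOMY FOR SIGN PATTERNS IN LINEAR BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear bilevel programs are classified according to the signs of their coefficients. It is assumed that variables are bounded, right-hand sides are unrestricted, ties are resolved in favor of the leader, and every variable of the follower occurs in the follower's objective function. Each finite list of permitted sign patterns then belongs to one of three classes, distinguished by reachability in a digraph. In the first class, a bounded number of linear programs yields an optimal solution. In the second, feasibility is NP-hard, but a tolerance $\varepsilon$ on the leader's constraints and objective function can be met in time polynomial in the problem size and $1/\varepsilon$. In the third, meeting some fixed tolerance is NP-hard, even with bounded integer data. The proof for the second class shows that satisfiability of max-closed semilinear constraints is NP-complete. It is also shown that bilevel programs of Leontief type with positive constant terms are polynomially equivalent to simple stochastic games.

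**Key words.** bilevel programming, monotonicity, sign pattern, complexity, stochastic game

**AMS subject classifications.** 90C26, 90C60, 91A65

## 1. Introduction

When one decision maker acts and another reacts, the direction of each effect is usually better known than its size. An agency knows that roads attract traffic, and that traffic calls for maintenance, long before it can estimate a coefficient. In linear bilevel programming this knowledge is the pattern of signs in the constraints and objective functions of the *leader* and the *follower*.

Signs play two roles in the work of Hansen, Jaumard, and Savard [12]. These authors establish strong NP-hardness with instances of one very simple sign pattern. They also derive, from the signs in each column of the follower's problem, a logical relation on tight constraints, and observe that such relations can make branching unnecessary. This raises the question of how far reasoning on signs can go. Which patterns make the problem easy whatever the magnitudes of the data, and which do not?

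We answer this question for bounded problems with arbitrary right-hand sides, in which ties favor the leader and the follower's objective function has no zero coefficient. There are three classes of patterns. One algorithm, which never branches, solves the first class exactly and the second to any prescribed tolerance. Unless P = NP, no polynomial algorithm solves the second class exactly, or the third to a small fixed tolerance.

The second class has consequences outside bilevel programming. A relation is *max-closed* if it is preserved by componentwise maxima. Bodirsky and Mamino [5] left open whether satisfiability of max-closed semilinear constraints is in NP ∩ coNP. We prove that it is NP-complete, already for the three relations $v=u+1$, $v=2u$, and $u\le\max(v,w)$. The corresponding bilevel programs have a Leontief structure. If their constant terms are required to be positive, such programs turn out to be polynomially equivalent to Condon's simple stochastic games [7].

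The model and the digraph of a sign pattern are defined in §2. The classification is stated in §3, where the hardness results are proved. The algorithm is given in §4 and illustrated in §5. Leontief programs are treated in §6.

## 2. Formulation

We take the linear bilevel program (LBP) in the form

$$\max_{x,y}\ c^1x+d^1y \tag{1}$$

subject to:

$$A^1x+B^1y\le b^1,\qquad \underline x\le x\le\overline x, \tag{2}$$

$$y\in\arg\max\{d^2y' : y'\in\Omega(x)\}, \tag{3}$$

where

$$\Omega(x)=\{y : A^2x+B^2y\le b^2,\ \underline y\le y\le\overline y\}. \tag{4}$$

The data are rational numbers and the bounds are finite. The constraints of (2) and (4) other than bounds are the *first-level* and *second-level rows*. A vector $y$ satisfying (3) is a *response* to $x$. The leader may choose among responses; this is the tie cooperative case of [12]. We assume throughout that $d^2_j\ne0$ for all $j$, which is when Theorem 4.1 of [12] supplies a relation for $y_j$. After replacing some $y_j$ by $-y_j$, we have $d^2>0$.

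The *width* of a linear form is the difference between its maximum and minimum over the box of bounds. An *$\varepsilon$-solution* consists of an $x$ within its bounds and a response $y$ such that:

- each first-level row is violated by at most $\varepsilon$ times the width of its left side;
- the value falls short of the optimum by at most $\varepsilon$ times the width of (1).

For an infeasible instance the second condition is void, and an algorithm may either return an $\varepsilon$-solution or report infeasibility.

The closest earlier results are of three types.

(i) *General complexity.* LBP is NP-hard (Jeroslow [13]), strongly so [12], and its decision version is in NP (Buchheim [6]).

(ii) *Restrictions on dimension.* LBP is polynomial for a fixed number of follower's variables (Deng [9]; see [19] for the parameterized complexity). It remains NP-hard with one leader's variable (Sugishita and Carvalho [16]).

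(iii) *Restrictions on the form of constraints in single-level problems.* Classification by permitted constraints goes back to Schaefer [15]. Kimura and Makino [14] obtain a trichotomy for integer linear systems from their sign patterns. The lattice arguments of §4 come from Cottle and Veinott [8] and Topkis [17], and the digraph below is modeled on the implication graph of 2-satisfiability [4].

We now make the notion of sign pattern precise. A *literal* is a signed variable, $+v$ or $-v$, regarded as a linear function. The left side of a row is a positive combination of literals, called its *entries*, and so is the function (1). A *signature* $\Sigma$ consists of:

- finitely many *kinds* of variables, each belonging to the leader or to the follower;
- finitely many first-level and second-level rows, each a multiset of signed kinds;
- a set $O$ of signed kinds.

An instance of LBP($\Sigma$) is an LBP in which each variable has been assigned a kind with the same owner. The entries of each row must form a submultiset of a row of $\Sigma$ of the same level, and the entries of (1) must lie in $O$. The numbers of variables and rows, the magnitudes of the coefficients, the right-hand sides, and the bounds are unrestricted. Every LBP has a signature of its own, in which each variable is a kind.

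Signed kinds will also be called literals. A *pair* $(p,q)$ consists of two different entries of one row. Four notions are attached to $\Sigma$.

*Wanted literals.* Let $W$ be the smallest set of follower's literals that contains every $+y$, and contains $-q$ whenever $(p,q)$ is a second-level pair of follower's literals with $p\in W$. These are the literals the follower may wish to raise. A kind $y$ is *contested* if $-y\in W$, and *plain* otherwise. By definition,

$$\text{a second-level row with a positive plain entry has no other entry in } W. \tag{5}$$

*Tight arcs.* Each second-level pair $(p,q)$ with $p\in W$ gives the *tight arcs* $p\leadsto -q$ and $-p\leadsto q$. They describe how $p$ follows $q$ when the row is tight. A follower's kind is *sensitive* if tight arcs lead from it to a leader's literal. It is *idle* if it is contested but not sensitive. The leader's kinds and the idle kinds are called *free*.

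Put $T(\lambda)=\{\lambda\}$ if the literal $\lambda$ is free. Otherwise let $T(\lambda)$ be the set of leader's literals reachable from $\lambda$ by tight arcs. In both cases $T(-\lambda)=-T(\lambda)$.

*Conflict literals.* Let $\Gamma$ be the set of literals $\lambda$ such that $\lambda$ is not free, $-\lambda\in W$, and either $\lambda\in O$ or $-\lambda$ is an entry of a first-level row. The leader may need these literals high while the follower pushes them down. Put $C=T(\Gamma)$.

*The digraph $G$.* Its vertices are the free literals, and its arcs are of three types.

- (A1) $a\to a'$ for leader's literals joined by a sequence $a=\lambda_0,\lambda_1,\dots,\lambda_k=a'$, $k\ge1$, whose inner terms are follower's literals and in which each $(\lambda_j,-\lambda_{j+1})$ is a second-level pair.
- (A2) $a\to a'$ whenever $(p,q)$ is a first-level pair, $a\in T(p)$, and $a'\in T(-q)$. This arc is *marked* if $-q\in\Gamma$.
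- (A3) The tight arcs between idle literals.

An arc $a\to a'$ indicates that raising $a$ may require raising $a'$. Reversing the pairs shows that $-a'\to-a$ is then also an arc.

Let $K$ be the set of vertices reachable in $G$ from $C$, including $C$. We call $\Sigma$ *coherent* if no $a\in K$ satisfies $-a\in K\cup T(O)$. We call it *cyclic* if a marked arc lies on a directed cycle, possibly a loop. Both properties can be tested in time polynomial in the size of $\Sigma$.

## 3. Complexity

**THEOREM 3.1.** *Let $\Sigma$ be a signature. Under the assumptions of §2:*

(i) *If $\Sigma$ is coherent and not cyclic,* LBP($\Sigma$) *can be solved exactly in polynomial time, by a number of linear programs that depends only on $\Sigma$.*

(ii) *If $\Sigma$ is coherent and cyclic, deciding feasibility of* LBP($\Sigma$) *is* NP*-hard, but an $\varepsilon$-solution can be found in time polynomial in the problem size and $1/\varepsilon$.*

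(iii) *If $\Sigma$ is not coherent, there is an $\varepsilon>0$ for which finding an $\varepsilon$-solution is* NP*-hard, even when all data are integers bounded by a constant.*

The algorithmic assertions are proved in §4. For hardness we use *gadgets*. A gadget is a group of new variables with bounds $[-1,1]$ and of rows permitted by $\Sigma$. It is attached to some leader's literals with values in $[-1,1]$, its *ports*. No second-level row will contain follower's variables of two gadgets, so the follower optimizes in each gadget separately. The data of all gadgets are integers bounded in terms of $\Sigma$. We use the same letter for a literal of an instance and for its signed kind.

**LEMMA 3.2.** *Let $\lambda$ be a literal that is not free, and let $a\in T(\lambda)$.*

(i) *There is a gadget with one port $a$ such that responses always exist and satisfy $\lambda=a$.*

(ii) *If $\lambda\in\Gamma$ and $\nu\le3$, there is a gadget with ports $a_1,\dots,a_\nu$ of signed kind $a$ such that responses always exist and satisfy $\lambda=\max(a_1,\dots,a_\nu)$.*

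*Proof.* We first show that a contested variable $y$ can in effect be given any integer coefficient in the follower's objective function. There are follower's literals $p_0,\dots,p_k=-y$ such that $p_0$ is positive and each $(p_j,-p_{j+1})$ is a second-level pair. Take new variables for $p_0,\dots,p_{k-1}$ and the rows $p_j\le p_{j+1}$. Give the first new variable a coefficient $M>k$, and the others the coefficient 1. They contribute

$$S_{k-1}p_k-\sum_{j<k}S_j(p_{j+1}-p_j),\qquad\text{where } S_j\ge M-j>0.$$

Every response therefore has $p_0=\dots=p_k$, and the net effect is to subtract $S_{k-1}$ from the coefficient of $y$. As $M$ and the positive coefficient of $y$ are at our disposal, any net coefficient can be obtained.

Now take a path $\lambda=\lambda_0\leadsto\dots\leadsto\lambda_k=a$, with new variables for $\lambda_0,\dots,\lambda_{k-1}$. For each $j<k$ there is a sign $\sigma_j$ such that $\sigma_j\lambda_j\in W$ and $\Sigma$ permits the second-level row

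$$s_j:=\sigma_j(\lambda_{j+1}-\lambda_j)\ge0.$$

Impose these rows and let the follower maximize $-\sum_j(j+1)s_j$. The coefficient of $\lambda_j$ has the sign $\sigma_j$, so this objective function can be realized. It is maximized exactly when all $s_j$ vanish, which proves (i).

For (ii) we need an index $i$ with $\sigma_i=-1$. If $\lambda$ is plain, then $\lambda\notin W$ and $\sigma_0=-1$. If $\lambda$ is contested, the last pair in the first paragraph consists of two contested literals, one of them of the kind of $\lambda$. Using this pair in both directions gives two tight arcs, with opposite signs $\sigma$, that lead from $\lambda$ back to $\lambda$. We prefix them to the path.

Replace the part of the gadget after $\lambda_i$ by $\nu$ copies, one for each port, each with its row $\lambda_i\ge\lambda_{i+1}$. Let the follower maximize

$$-(i+1)\lambda_i-\sum_{j\ne i}(j+1)s_j,$$

where the sum includes all copies. The coefficient of $\lambda_j$ again has the sign $\sigma_j$. In the copy with the largest port we have $\lambda_i\ge\max_l a_l-\sum_{j>i}s_j$. Hence the objective function is at most $-(i+1)\max_l a_l$. Equality holds exactly when $\lambda_i=\max_l a_l$ and all $s_j$ with $j\ne i$ vanish, and this point is feasible. □

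**LEMMA 3.3.** *For every path of $G$ from a leader's literal $a$ to a literal $a'$, there is a gadget with port $a$ that forces $a\le a'$ and always allows $a'=a$. In an $\varepsilon$-solution, $a\le a'+4k\varepsilon$, where $k$ is the length of the path.*

*Proof.* Take a new variable for each vertex after the first.

For an arc (A1), take new variables for the inner terms, with coefficient 1 for the follower, and the rows $\lambda_j\le\lambda_{j+1}$. A response exists exactly when the tail does not exceed the head.

For an arc (A2), use the first-level row $p+q\le0$. Here $p$ is the tail itself if $p$ is free, and otherwise a copy of the tail given by Lemma 3.2(i). The literal $-q$ is obtained from the head in the same way. This row has width 4.

For an arc (A3), use the second-level row $p+q\le0$ of the pair that defines it. Let the follower's objective function in the idle variables of the path be the sum of the left sides of these rows. This is possible because idle variables are contested. His responses then make the ends of each such arc equal and leave these variables otherwise to the leader. □

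*Proof of Theorem 3.1*(iii). By the symmetry of $G$, incoherence gives a path from some $a\in C$ to some $-a'$ with $a'\in C\cup T(O)$. If $a'\in C$, the roles of $a$ and $a'$ may be exchanged. Thus either $a'\in T(O)$, or both $a$ and $a'$ lie in $C\setminus T(O)$. Choose $\lambda\in\Gamma$ with $a\in T(\lambda)$.

For $v=1,\dots,n$, take a leader's literal $a_v\in[-1,1]$. Attach to it the gadget of Lemma 3.3, which forces $a_v+a'_v\le0$ and allows equality. Constants in $O(\cdot)$ below depend only on $\Sigma$.

*Case 1: $a'\in T(\lambda')$ with $\lambda'\in O$.* It is NP-hard to approximate minimum vertex cover in cubic graphs within some ratio greater than 1 [2]. Take such a graph, with $n$ vertices and cover number $\tau\ge n/2$. Let $\lambda'_v$ be $a'_v$, or a copy of it if $\lambda'$ is not free, and put $\sum_v\lambda'_v$ in the leader's objective function. For each edge $uv$ construct $\lambda_{uv}=\max(a_u,a_v)$. If $\lambda\in O$, add $\lambda_{uv}$ to the objective function. Otherwise impose the first-level row $-\lambda_{uv}\le-1$.

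Put $t_v=(1+a_v)/2$ and

$$\phi(t)=\sum_vt_v+\sum_{uv}\bigl(1-\max(t_u,t_v)\bigr).$$

Let $c_0=n$, increased by the number of edges if $\lambda\in O$. A minimum cover gives a feasible solution of value $c_0-2\tau$. Any $\varepsilon$-solution has value at most $c_0-2\phi(t)+O(\varepsilon n)$, and hence $\phi(t)\le\tau+O(\varepsilon n)$.

For $s$ uniform in $(0,1)$, take the vertices with $t_v>s$ and one end of each edge left uncovered. This cover has expected size at most $\phi(t)$. Trying all thresholds gives a cover of size $(1+O(\varepsilon))\tau$, which is NP-hard to find for small $\varepsilon$.

*Case 2: $a,a'\in C\setminus T(O)$.* Choose $\lambda'\in\Gamma$ with $a'\in T(\lambda')$. Both $-\lambda$ and $-\lambda'$ are first-level entries. Satisfiability is NP-complete for clauses of at most three variables that are all negated or all unnegated [11, p. 259]. By Lemma 3.2(ii), impose $\max a_v\ge1$ over each unnegated clause and $\max a'_v\ge1$ over each negated one. A satisfying assignment gives a feasible solution with $a_v=\pm1$. In any $\varepsilon$-solution with $\varepsilon$ small, the signs of the $a_v$ satisfy all clauses. □

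The next proof codes a truth assignment by one real number, as is done in [16]. The difficulty is that all constraints must now be monotone. We therefore represent each quantity $t$ by the two numbers $m+t$ and $m-t$.

*Proof of hardness in Theorem 3.1*(ii). Let $a$ be the head of a marked arc on a cycle. Apply Lemma 3.3 to the path from $a$ to the tail of this arc. Realize the marked arc by its first-level row, using Lemma 3.2(ii) on the side of the head. We obtain a gadget that is feasible exactly when

$$a_0\le\max(a_1,\dots,a_\nu), \tag{6}$$

where all ports have the signed kind $a$.

Given an instance of 3-satisfiability in $\xi_1,\dots,\xi_n$, consider the system

$$u_1\le2m,\qquad v_1\le0, \tag{7}$$

$$u_{k+1}\le\max(u_k,v_k)-2^{-k},\qquad v_{k+1}\le\min(u_k,v_k)+2^{-k}\qquad(k<n), \tag{8}$$

together with, for each clause $D$,

$$m+2^{-n}\le\max\bigl(\{u_k:\xi_k\in D\}\cup\{v_k:\neg\xi_k\in D\}\bigr). \tag{9}$$

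Assume first that (7)–(9) has a solution. Put $t_1=m$ and $t_{k+1}=|t_k|-2^{-k}$. Induction gives $u_k\le m+t_k$ and $v_k\le m-t_k$. By (9), making $\xi_k$ true exactly when $t_k>0$ satisfies every clause.

Assume next that a satisfying assignment is given. Put $t_{n+1}=0$ and $t_k=\pm(2^{-k}+t_{k+1})$, with the plus sign when $\xi_k$ is true. Downward induction gives

$$2^{-n}\le2^{-k}+t_{k+1}\le2^{1-k}-2^{-n}.$$

Hence $m=t_1$, $u_k=m+t_k$, $v_k=m-t_k$ is a solution, with all values in $[-2,2]$.

Finally, let all unknowns be leader's literals of signed kind $a$ with bounds $[-2,2]$, and treat $v_1\le0$ as a bound. Split each minimum into two inequalities and divide all inequalities by 4. Each then has the form (6), where every $a_l$ is an increasing affine function of one unknown with values in $[-1,1]$. Substituting these functions for the ports changes no sign. □

**COROLLARY 3.4.** *Satisfiability over $\mathbb Q$ of systems of max-closed constraints of the forms $v=u+1$, $v=2u$, and $u\le\max(v,w)$ is* NP*-complete.*

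*Proof.* Guessing the larger argument of each maximum leaves a linear system, so the problem is in NP. For hardness we express (7)–(9), whose analysis did not require bounds. Zero is defined by $u=2u$. The relation $v=u+2^{-k}$ is obtained by doubling both variables $k$ times and requiring the results to differ by 1. Maxima of one or three terms are expressed by maxima of two. □

## 4. Algorithm

In this section $\Sigma$ is coherent. Variables and their literals inherit all notions of §2 from their kinds. In particular, $T(\lambda)$, $\Gamma$, and $K$ now denote the sets of all literals of the instance that have the corresponding signed kinds. Let $X$ be the set of $x$ within their bounds for which $\Omega(x)\ne\emptyset$.

### 4.1. Monotonicity of responses

**LEMMA 4.1.** *Let $z$ and $z'$ satisfy a system of rows and bounds. Let $S$ be a set of literals such that $p\in S$ implies $-q\in S$ for every pair $(p,q)$ of the system. Obtain $z''$ from $z$ by taking the value in $z'$ of each variable for which this raises a literal of $S$. Then $z''$ satisfies the system.*

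*Proof.* The bounds clearly hold. A row none of whose entries has increased still holds. If an entry $p$ has increased, then $p\in S$ and $p(z'')=p(z')$. Every other entry $q$ has $-q\in S$, so $q(z'')\le q(z')$. The row therefore holds because it holds at $z'$. □

**LEMMA 4.2.** *Let $x,x'\in X$.*

(i) *All responses to $x$ have the same plain part $g(x)$, which is the greatest plain part of a point of $\Omega(x)$. The idle part may be chosen, independently of the other variables, in a polytope $Q$ that does not depend on $x$.*

(ii) *Some response maximizes all $\lambda\in\Gamma$ simultaneously. Denote these maxima by $h_\lambda(x)$.*

(iii) *Let $\lambda$ be a plain literal or a conflict literal, evaluated by $g$ or $h$. If $a(x)\le a(x')$ for all $a\in T(\lambda)$, then the value of $\lambda$ at $x$ is at most its value at $x'$.*

*Proof.* Consider the second-level rows with a positive plain entry. By (5), each bounds one plain variable above by a nondecreasing function of other plain variables. For fixed $x$, their solutions within the bounds form a nonempty compact set closed under maxima. This set has a greatest element $g(x)$. In all other second-level rows, plain variables occur only negatively. Raising them to $g(x)$ preserves feasibility and, as $d^2>0$, every response has plain part $g(x)$.

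We next prove (iii) for $\lambda=+y_j$ plain. Let $U$ consist of the plain variables whose kinds are reachable from that of $y_j$ by tight arcs, including $y_j$. A row that bounds a variable of $U$ above contains only variables of $U$ and leader's entries $q$ with $-q\in T(\lambda)$. So $g(x)$ satisfies it at $x'$. We may thus replace the $U$-coordinates of $g(x')$ by those of $\max(g(x),g(x'))$ without losing feasibility. Hence $g_j(x)\le g_j(x')$. Exchanging $x$ and $x'$ gives (iii) for $-y_j$. In particular, plain variables that are not sensitive are constant.

With the plain part fixed, the follower's problem splits into *blocks* of contested variables connected by rows. The kinds in a block are mutually reachable by tight arcs, so a block is entirely idle or entirely sensitive. The rows of an idle block contain no leader's or sensitive variable. This proves (i), and shows that $Q$ is obtained from those rows and the bounds by turning some of them into equations.

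Now consider a block containing a conflict literal $\lambda$. Let $L$ be the set of literals whose signed kinds are reachable from that of $\lambda$ by tight arcs, including $\lambda$. No leader's or sensitive variable has both its literals in $L$, for otherwise $C$ would contain two opposite literals. Thus each variable of the block has exactly one literal in $L$, which we use as its coordinate. Any other conflict literal $\lambda'$ of the block lies in $L$, since otherwise $C$ would contain both $T(\lambda')$ and $T(-\lambda')$.

Suppose that a row of the block has a single contested entry $p$. If $p\in L$, every other entry $q$ has $-q\in L$, and the row is an upper bound on $p$. If $-p\in L$, every other entry lies in $L$, and the row is a lower bound on $-p$. Under the hypothesis of (iii), the bound is in both cases at least as high at $x'$ as at $x$.

Suppose instead that a row has two contested entries $p$ and $p'$. The tight arcs between them show that exactly one lies in $L$. Any third entry has both its literals in $L$, and is therefore constant. The row thus bounds one coordinate above by an increasing affine function of another, independently of $x$.

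Let $y$ and $y'$ be optimal for the block at $x$ and $x'$. By the form of the rows, their coordinatewise minimum is feasible at $x$ and their maximum is feasible at $x'$. The sum of the two objective values is unchanged, so both new points are optimal. For $x=x'$, this and compactness show that the block has a greatest optimal point, which gives (ii). For general $x'$ it gives (iii). □

### 4.2. Relaxations and tests

Let $w\in X\times Q$ collect the free variables. By Lemma 4.2, one response is best for the leader, in every first-level row and in (1), among those with a given idle part. With this response, the $i$th first-level row and the objective function become

$$r_i(w)\le b^1_i+\sum_{\lambda\in\Gamma}\beta_{i\lambda}h_\lambda(x),\qquad\qquad f(w)+\sum_{\lambda\in\Gamma}\beta_{0\lambda}h_\lambda(x). \tag{10}$$

Here $\beta\ge0$. The function $r_i$ is a positive combination of free literals and terms $-g_j(x)$, and $f$ is a positive combination of free literals and terms $+g_j(x)$. Define

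$$F(\eta)=\Bigl\{w\in X\times Q : r_i(w)\le b^1_i+\sum_\lambda\beta_{i\lambda}\eta_\lambda\ \text{ for all } i\Bigr\}.$$

This set grows with $\eta$, and $w$ extends to a feasible solution exactly when $w\in F(h(x))$.

Maximizing $f$ plus a linear function of $w$ over $F(\eta)$ is a linear program. Indeed, keep the second-level rows and write $y_j$ for $g_j(x)$. This is exact because raising $y_j$ to $g_j(x)$ can only help. Membership in $Q$ is expressed by one more row, which requires the idle part of $d^2y$ to reach its constant optimal value.

Let $S\subseteq K$ be given by a set of vertices that no arc of $G$ leaves. Write $w\vee_Sw'$ for the vector obtained from $w$ by raising each literal of $S$ to the larger of its values in $w$ and $w'$. This is well defined by coherence. We say that $S$ *meets* row $i$ if an entry $p$ occurring in $r_i$ has $T(p)\cap S\ne\emptyset$.

**LEMMA 4.3.** *Let $w,w'\in X\times Q$ and $w''=w\vee_Sw'$. Then $w''\in X\times Q$, $f(w'')\ge f(w)$, and*

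$$r_i(w'')\le\max(r_i(w),r_i(w'))\quad\text{for all } i.$$

*If $S$ does not meet row $i$, then $r_i(w'')\le r_i(w)$.*

*Proof.* Add to the leader's literals of $S$ all follower's literals reached from them by sequences as in (A1). The resulting set satisfies the hypothesis of Lemma 4.1 for the second-level rows. Applying that lemma to $x$ and $x'$ with their responses gives $x''\in X$ and

$$g_j(x'')\ge\min(g_j(x),g_j(x'))\quad\text{for every plain } y_j. \tag{11}$$

By (A3), the same lemma applies to the rows defining $Q$ and to their reverses. Thus $w''\in X\times Q$.

Let $p$ be a free or plain literal with $T(p)\cap S=\emptyset$. No literal of $T(p)$ has increased, so $p(w'')\le p(w)$ by Lemma 4.2(iii). This proves the last assertion. It also proves $f(w'')\ge f(w)$, since coherence gives $T(-\lambda)\cap K=\emptyset$ for $\lambda\in O$.

Suppose that $S$ meets row $i$ at the entry $p$. By (A2), every other entry $q$ of $r_i$ has $T(-q)\subseteq S$. Hence $q(w'')\le\min(q(w),q(w'))$. Moreover $p(w'')\le\max(p(w),p(w'))$, trivially if $p$ is free and by (11) otherwise. Adding these inequalities with their coefficients completes the proof. □

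**ALGORITHM M** (with tolerance $\varepsilon\ge0$)

a. *Initialization.* If $X$ is empty, stop: the problem is infeasible. Otherwise compute a response to one point of $X$, which determines $Q$. For each $\lambda\in\Gamma$, let $\eta^0_\lambda$ be the upper bound of $\lambda$. Set $t=0$.

b. *Feasibility test.* If $F(\eta^t)$ is empty, stop: the problem is infeasible.

c. *Relaxation.* Find $w^t\in F(\eta^t)$ maximizing $f$ plus the sum of all literals in $K$.

d. *Response.* Compute $\eta^{t+1}=h(x^t)$ by solving the follower's problem and then maximizing the sum of the conflict literals over its optimal solutions.

e. *Resolution test.* If $\eta^t_\lambda-\eta^{t+1}_\lambda$ is at most $\varepsilon$ times the width of $\lambda$ for every $\lambda\in\Gamma$, stop. Return $x^t$ and the response of step d, with its idle part replaced by that of $w^t$. Otherwise increase $t$ by 1 and go to step b.

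**THEOREM 4.4.** *Let $\Sigma$ be coherent. For $\varepsilon>0$, Algorithm* M *returns an $\varepsilon$-solution or correctly reports infeasibility within $2n_2/\varepsilon+1$ iterations, where $n_2$ is the number of follower's variables. If $\Sigma$ is not cyclic, it does so for $\varepsilon=0$ within $R+3$ iterations, where $R$ is the largest number of marked arcs on a path of $G$.*

*Proof.* Start from a maximizer of $f$ on $F(\eta^t)$ and apply $\vee_K$ with a maximizer of each literal of $K$ in turn. By Lemma 4.3, the result lies in $F(\eta^t)$ and maximizes $f$ and all these literals at once. Therefore $w^t$ does so too.

We claim that every feasible solution, with free part $w$, satisfies $h(x)\le\eta^t$ for all $t$. This is clear for $t=0$. If it holds for $t$, then $w\in F(\eta^t)$. So no literal of $C$ is larger at $x$ than at $x^t$, and Lemma 4.2(iii) gives $h(x)\le\eta^{t+1}$. Step b is thus correct, and $f(w^t)+\sum_\lambda\beta_{0\lambda}\eta^t_\lambda$ is an upper bound on the optimal value. By (10), a stop at step e yields an $\varepsilon$-solution.

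Next, $\eta^1\le\eta^0$. If $\eta^{t+1}\le\eta^t$, then $w^{t+1}\in F(\eta^t)$. Hence no literal of $K$ increases from $w^t$ to $w^{t+1}$, and $\eta^{t+2}\le\eta^{t+1}$. Every iteration but the last lowers one of at most $2n_2$ numbers $\eta_\lambda$ by more than $\varepsilon$ times its range. This gives the first bound.

Assume now that $\Sigma$ is not cyclic. Let $K_k$ consist of the literals of $K$ from which every path has at most $k$ marked arcs. No arc leaves $K_k$, and $K_{-1}=\emptyset$, $K_R=K$. We show by induction on $k$ that $w^t$ and $w^{t+1}$ agree on $K_k$ for $t\ge k+1$.

If $K_k$ meets row $i$ and $\beta_{i\lambda}>0$, marked arcs lead from $K_k$ to all of $T(\lambda)$. Hence $T(\lambda)\subseteq K_{k-1}$. The induction hypothesis and Lemma 4.2(iii) give

$$\eta^t_\lambda=h_\lambda(x^{t-1})=h_\lambda(x^t)=\eta^{t+1}_\lambda.$$

So the rows met by $K_k$ are the same in $F(\eta^t)$ and $F(\eta^{t+1})$. By Lemma 4.3, $w^{t+1}\vee_{K_k}w^t\in F(\eta^{t+1})$. The maximality of $w^{t+1}$ shows that no literal of $K_k$ has decreased, which completes the induction. For $k=R$ we obtain $\eta^{R+2}=\eta^{R+3}$, and the algorithm stops. □

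Each iteration solves three linear programs. We take $w^t$ from a basic solution and $h(x^t)$ from a vertex of $\Omega(x^t)$. The constraint matrices do not change, so each iteration multiplies the common denominator of these bounded numbers by an integer of polynomial length. The running time is therefore polynomial in the sizes of the instance and of $\Sigma$ and in the number of iterations. This completes the proof of Theorem 3.1.

A marked arc requires a follower's entry in a first-level row. Without such entries the second class disappears, and LBP($\Sigma$) is either polynomial or strongly NP-hard.

## 5. An example

An agency provides capacities, of kind $x$, and maintenance, of kind $x'$. Users choose levels of use, of kind $y$. Use is limited by capacity, which gives the second-level row $\{+y,-x\}$. Maintenance must cover use, which gives the first-level row $\{+y,+y,-x'\}$. The agency minimizes cost, so $O=\{-x,-x'\}$.

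Here $y$ is plain, $\Gamma=\{-y\}$, and $C=\{-x\}$. All marked arcs end at $-x$, and no arc leaves $-x$. The signature is in the first class, although the feasible set need not be convex.

Suppose that maintenance itself takes up capacity, so that the first-level row $\{+x',-x\}$ is added. The new arc $-x\to-x'$ forms a cycle with the marked arc $-x'\to-x$. As $K=\{-x,-x'\}$, the signature remains coherent and is in the second class. If instead capacity can bring revenue, so that $+x\in O$, the signature is in the third class.

As a numerical instance, take all bounds equal to $[0,4]$ and consider

$$\max\ -x-x'\quad\text{subject to:}\quad y\le x',\quad 1+\kappa x'\le x,\quad y\in\arg\max\{y':y'\le x\}.$$

For $\kappa=0$, Algorithm M finds $(x,x')=(1,0)$, with response $y=1$. It then finds $(1,1)$, with the same response, and stops at the optimum. For $\kappa=1/2$, it produces $x^t=2-2^{-t}$. The optimum $x=x'=y=2$ is approached but never reached, and the row $y\le x'$ is violated by $2^{-t}$.

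Finally, the instances in the hardness proof of [12] have rows $\{+x,+x\}$ and $\{+x,+y\}$, with $O=\{-y\}$. There $C=\{+x\}$ and $+x\to-x$ is an arc, so their signature is in the third class.

## 6. Positive constant terms

Theorem 3.1 leaves right-hand sides unrestricted. We do not classify all patterns with prescribed right-hand-side signs, but treat one basic case. In a *Leontief program* the leader minimizes a nonnegative linear function. The bounds are $0\le x\le\overline x$ and $0\le y\le\overline y$, with $\overline y>0$. First-level and second-level rows have, respectively, the forms

$$x_i\ge\alpha x+\alpha'y+\gamma,\qquad y_j\le\alpha x+\alpha'y+\gamma,\qquad\alpha,\alpha'\ge0,\ \gamma>0, \tag{12}$$

with coefficients depending on the row. Each $x_i$ is the left side of at least one row. The leader must cover all demands, while the follower expands each activity up to its scarcest capacity. If $\gamma$ may have either sign, this problem is NP-hard by Theorem 3.1(ii), since the rows $\{-x,+y\}$ and $\{+y,-x\}$ give a marked loop.

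A *discounted game* is a system in which each unknown $v_i$ equals the maximum, the minimum, or a given convex combination of terms $c_{ij}+\delta v_j$. Here $0<\delta<1$, and all numbers are given in binary. Solving such games is polynomially equivalent, under Turing reductions, to solving simple stochastic games (Andersson and Miltersen [3]).

**THEOREM 6.1.** *Solving Leontief programs with positive constant terms is polynomially equivalent, under Turing reductions, to solving simple stochastic games.*

Equations of essentially the form arising below were studied by Etessami, Wojtczak, and Yannakakis [10]. They placed the decision problem in NP ∩ coNP and showed it to be at least as hard as simple stochastic games. Our contribution is the converse reduction, in which the obstacle is that the coefficients of a row may sum to more than 1.

We pass to logarithms, as in the operator approach to entropy games [1], and simulate addition within a game. A *circuit* is an acyclic computation each of whose gates is a rational constant, a maximum, a minimum, or a rational convex combination plus a rational constant. All gates are nonexpansive in the maximum norm. The next lemma combines the representation by $m\pm t$ from §3 with Yarotsky's approximation of products [18].

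**LEMMA 6.2.** *In time polynomial in $p$, one can construct a circuit that differs from $\ell(u,v)=\ln(e^u+e^v)$ by $O(2^{-p})$, uniformly on $\mathbb R^2$.*

*Proof.* Let $r=1/64$, and let $t_0$ be a multiple of $r$ with $|t_0|\le p$. Put $m=(u+v)/2$ and $t=(u-v)/2-t_0$. We first work in the strip $|t|\le r$ and assume, by symmetry, that $t_0\ge0$.

Call a function $\psi$ *available at scale* $\rho$ if both $m+\rho\psi$ and $m-\rho\psi$ have been computed. Since $m+t=u-t_0$ and $m-t=v+t_0$, the function $t/r$ is available at scale $r$. Constants are available at every scale, and a scale can be reduced by averaging with $m$. At a fixed scale, available functions are closed under negation, maxima, minima, convex combinations, and addition of constants.

Let $|\psi|\le1$ be available at scale $\rho$. Put $s_0=|\psi|$ and $s_k=|s_{k-1}-2^{-k}|$, so that $0\le s_k\le2^{-k}$. Then

$$q(\psi):=\psi^2-s_p^2=\sum_{k=1}^p\bigl(2^{1-k}s_{k-1}-4^{-k}\bigr)$$

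is available at scale $\rho/2$. If $|\chi|\le1$ is also available at scale $\rho$, then

$$q\bigl((\psi+\chi)/2\bigr)-q\bigl((\psi-\chi)/2\bigr)$$

is available at scale $\rho/4$ and is within $4^{-p}$ of $\psi\chi$. Truncating to $[-1,1]$ after each product, we obtain for $k\le p$ a function $\psi_k$ that is available at scale $\rho_k=4^{1-k}r$ and is within $k4^{-p}$ of $(t/r)^k$.

With $\theta=1/(1+e^{2t_0})\le1/2$, we have

$$\ell(u,v)=\ln(2\cosh t_0)+m+t+\ln\bigl(1+\theta(e^{-2t}-1)\bigr).$$

For complex $|t|\le1/4$ we have $|e^{-2t}-1|\le2/3$, so the last logarithm has modulus at most $\theta$. Its Taylor coefficients therefore satisfy $|a_k|\le4^k\theta$, and $a_1=-2\theta$. Put $\mu_k=|a_k|r^k/\rho_k$. Then $\mu_k\le4^{2-k}\theta$, so $\sum_{k\ge2}\mu_k<2\theta$. Consequently

$$\ln(2\cosh t_0)+(1-2\theta)(m+t)+\Bigl(2\theta-\sum_{k=2}^p\mu_k\Bigr)m+\sum_{k=2}^p\mu_k\bigl(m+\operatorname{sgn}(a_k)\rho_k\psi_k\bigr)$$

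is a constant plus a convex combination of gates. Since $|a_k|r^k\le16^{-k}$, it is within $O(4^{-p})$ of $\ell$ on the strip. The $a_k$ are polynomials in $\theta$ computable in polynomial time, and the combined gates differ by at most $2r$. So the constant and the weights can be rounded to rationals, with the weights still nonnegative and summing to 1, at a further error $O(2^{-p})$.

To cover the plane, apply the circuit of each strip to the point

$$\bigl(\min(u,\,v+2t_0+2r),\ \min(v,\,u-2t_0+2r)\bigr).$$

This point lies in the strip, is at most $(u,v)$, and equals $(u,v)$ if the latter is in the strip. Take the maximum of all these outputs and of $u$ and $v$. As $\ell$ is increasing, no term exceeds $\ell(u,v)+O(2^{-p})$. If $(u,v)$ is in some strip, the corresponding term is accurate. Otherwise $|u-v|>2p$, and $\max(u,v)$ is accurate. □

*Proof of Theorem 6.1.* Write $z=(x,y)\in\mathbb R^n$. Let $N=2^s$, with $s$ polynomially bounded, exceed all data and the reciprocals of all positive data. Define a map $\Phi$ as follows. Its component for $x_i$ is the largest right side of a row for $x_i$, truncated at $N$. Its component for $y_j$ is the smallest of $\overline y_j$ and the right sides of the rows for $y_j$.

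The map $\Phi$ is monotone, and $\Phi(\kappa z)<\kappa\Phi(z)$ for $z\ge0$ and $\kappa>1$. For nonnegative vectors it follows that

$$z\le\Phi(z)\ \text{ and }\ z'\ge\Phi(z')\quad\text{imply}\quad z\le z'. \tag{13}$$

Indeed, $z'>0$, and if $\kappa=\max_i z_i/z'_i$ exceeded 1, we would have $z\le\Phi(\kappa z')<\kappa z'$. As $\Phi$ maps $[0,N]^n$ continuously into itself, it has a unique nonnegative fixed point $z^*$. This point solves a system $z^*=Az^*+b$ with $A\ge0$ and $b>0$ taken from the data and $N$. The spectral radius of $A$ is then below 1, so $z^*$ has polynomial size.

Every feasible solution satisfies $z\ge\Phi(z)$, for otherwise a first-level row fails or some $y_j$ can be raised. Hence $z\ge z^*$, and the program is infeasible unless $x^*\le\overline x$. If $x^*\le\overline x$, the truncation at $N$ is inactive and $z^*$ satisfies all rows. The argument for (13), with $x^*$ held fixed, shows that $y^*$ is the greatest point of $\Omega(x^*)$. So $z^*$ is feasible and optimal.

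Given a discounted game, add a constant to all $c_{ij}$ to make them positive; this shifts all values by a known amount. Give the minimum equations to the follower and the others to the leader, as rows (12) with large upper bounds. Minimizing the sum of the variables then solves the game.

Conversely, we compute $z^*$ from one discounted game. Put $\Psi(\zeta)=\ln\Phi(e^\zeta)$, componentwise, and $B=[-s,s]^n$. Then $\Psi$ maps $B$ into itself. On $B$, the gradient of the logarithm of each right side in (12) has $\ell_1$-norm at most $1-\omega$, where $\omega=1/((n+1)N^4)$. So $\Psi$ is a contraction on $B$ with ratio $1-\omega$ in the maximum norm.

Each of these logarithms is obtained by repeated application of $\ell$ to a constant and to coordinates of $\zeta$ shifted by constants. Given $\epsilon>0$, Lemma 6.2 thus yields a circuit within $\epsilon$ of $\Psi$, in time polynomial in the problem size and $\log(1/\epsilon)$. We truncate its outputs to $B$.

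Now multiply the inputs of every gate by $\delta$, and identify the outputs of the circuit with its inputs. Write a constant gate $c$ as $v=(1-\delta)c+\delta v$. The result is a discounted game. In its solution, the outputs form a vector $\zeta\in B$. All gate values are bounded in modulus by $H$, the sum of $s$ and the moduli of the constants in the circuit.

Discounting adds an error of at most $(1-\delta)H$ per gate. A rational $\delta$ of polynomial length therefore gives $\|\zeta-\Psi(\zeta)\|_\infty\le2\epsilon$, and hence

$$\|\zeta-\ln z^*\|_\infty\le2\epsilon/\omega.$$

Since $z^*$ has polynomial size, polynomially many bits of accuracy suffice to recover it from $e^\zeta$ by continued fractions. □
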